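\documentclass[journal, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\setcitestyle{authoryear,open={(},close={)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\KL}{D_{\mathsf{KL}}}
\newcommand{\OR}{\mathsf{OR}}
\newcommand{\MAX}{\mathsf{MAX}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\bo}{\mathbf{1}}
\newcommand{\bG}{\boldsymbol{\Gamma}}

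\title{Noisy Computing of Arbitrary Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computation of an arbitrary function $f$ of $n$ bits, with error probability $\delta$, from adaptive readings that are each flipped with probability $p$. We give a variational formula $K_\delta(f)$, in which the noise does not appear, such that the optimal expected number of queries $N_{p,\delta}(f)$ satisfies
\[
\frac{K_\delta(f)}{\KL(p\|1-p)}\;\le\;N_{p,\delta}(f)\;\le\;\frac{K_\delta(f)}{\KL(p\|1-p)}+n
\]
for all $f$, $n$, $p$ and $\delta$. The dependence on $p$ known for the $\OR$ and threshold functions is therefore shared by every function, to within one query per bit. The coefficient of $n$ is optimal. A weighted form of the formula covers every finite binary-input channel with full support. We also determine the complexities of $\OR$ and $\MAX$ up to a relative error $O(\log^2 n/n)$, uniformly in $p$ and $\delta\le1/3$, which settles a case left open by Zhu, Wang, Ghaddar, Jiao and Wang.
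\end{abstract}

\section{Introduction}
Suppose that an agent must evaluate a function $f$ on $n$ unknown bits, and that each reading of a bit is wrong with probability $p$, independently of the others. The agent may choose each reading after seeing the earlier responses, and must answer correctly with probability at least $1-\delta$. This is the noisy decision tree model of~\citet{feige1994}. Its basic question is how the number of queries depends on $f$, $\delta$ and $p$.

\citet{zhu2023} gave a sharp answer for the $\OR$ function, and for the $\MAX$ function under noisy comparisons. For fixed $p$ and $\delta=o(1)$, both take $(1\pm o(1))\,n\log(1/\delta)/\KL(p\|1-p)$ queries in expectation. The same denominator was later found for threshold and counting functions~\citep{wang2025,gu2025}. Each of these proofs is built around the function at hand. They leave open whether the Kullback--Leibler divergence belongs to these particular functions or to the model, and what should replace $n\log(1/\delta)$ for a general $f$. This paper answers both questions.

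\subsection{Main Contribution}
We define a number $K_\delta(f)$ by maximizing over the separately convex minorants of an explicit function of $n$ real variables. The definition involves no algorithm and no channel. Our main result is that
\begin{equation}\label{eq:main}
\frac{K_\delta(f)}{\KL(p\|1-p)}\;\le\;N_{p,\delta}(f)\;\le\;\frac{K_\delta(f)}{\KL(p\|1-p)}+n .
\end{equation}
The bounds are non-asymptotic, so $p$ and $\delta$ may vary with $n$ in any way. They hold for partial functions and for relations as well. Whenever a problem needs $\omega(n)$ queries, \eqref{eq:main} characterizes its leading constant and every further term of order larger than $n$. For a general binary-input channel, the complexity is determined up to $O(n)$ by the two divergences between the output distributions.

The lower bound is a submartingale argument. For the upper bound, we start from the value function of an optimal Bayesian algorithm, which is convex only along the particular steps that the channel can take. We show that averaging it over a suitable random perturbation makes it convex in each variable in the ordinary sense. For the binary symmetric channel (BSC), the perturbation is worth no more than one reading of each bit, and nothing else is lost.

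Two further results complement~\eqref{eq:main}. The first is an explicit procedure that converts any algorithm from one crossover probability to another. On every input, it pays the ratio of the divergences and at most one extra query per bit read. It also applies when the number of queries has a fixed cap. The second result determines the linear term for $\OR$ and $\MAX$. It gives the exact constant when $p\to0$ and $\log(1/\delta)/\log(1/p)=\Theta(1)$, which is the open problem of~\citet[Section~V]{zhu2023}. It also shows that $\MAX$ is strictly harder than $\OR$ when $\delta$ is constant.

The formula for $K_\delta(f)$ is variational, and evaluating it for a given function may still be difficult. We also do not obtain an analogue of~\eqref{eq:main} for all comparison problems; see Section~\ref{sec:beyond}.

\subsection{Related Work}
\citet{feige1994} determined the noisy query complexity of symmetric functions up to constant factors. Later work treated random functions~\citep{reischuk1991,evans1998} and formulas of bounded width in disjunctive normal form~\citep{kenyon1994}. \citet{gu2025} asked for a characterization for general functions. The most general lower bound that we know of is due to~\citet{gu2026}. It uses the degrees in subgraphs of the sensitivity graph, has an unspecified constant $c(p)$, and, as its authors note, is not tight in general.

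Replacing one source of noise by another has been studied in several settings. \citet{bendavid2020} use random walks to convert between noisy oracles of different biases, losing constant factors. In statistical decision theory, fixed-size samples from two-state experiments are ranked by the whole family of R\'enyi divergences~\citep{mu2021}. Under sequential sampling, Kullback--Leibler divergences take their place. \citet{morris2019} show that they give the expected time needed to generate a two-state experiment from a Brownian signal. \citet{li2026} show that they rank experiments when the expected sampling budget is large. These are the closest precedents for the role of the divergence in~\eqref{eq:main}. They concern one stream of observations, and applying such a conversion in long blocks to each bit compares two fixed channels to leading order. The formula, the absence of a multiplicative loss, and the optimal additive term uniform in $p$ are, to our knowledge, new.

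Separate convexity was connected to martingales by~\citet{aumann1986}. We borrow the idea of describing an interactive cost by such an envelope from the work of~\citet{ma2013} and~\citet{braverman2013} on two-party communication. The test used in Section~\ref{sec:linear} is the sequential test of~\citet{wald1947} with unequal thresholds, as in~\citet{gu2025}, and with one threshold randomized. Scanning the elements against a running champion is a standard way to find a maximum under noise; see, e.g., \citet{falahatgar2017}.

\subsection{Paper Organization and Notation}
Section~\ref{sec:problem} defines the problems and states the results. Section~\ref{sec:general} proves the general lower and upper bounds. Section~\ref{sec:convert} gives the conversion procedure, and Section~\ref{sec:linear} treats $\OR$ and $\MAX$.

Notation: Logarithms are natural, and $t^+=\max\{t,0\}$. Vectors are in bold. We write $\bz$ and $\bo$ for the all-zero and all-one vectors, $\be_j$ for the $j$th unit vector, and $\br\circ\bs$ for the coordinatewise product. For $\bx\in\{0,1\}^n$, let $\br^{\bx}=\prod_i r_i^{x_i}$. A real function on $(0,\infty)^n$ is \emph{separately convex} if it is convex in each variable when the others are fixed. Separately concave and separately affine functions are defined likewise. Probability and expectation on input $\bx$ are denoted by $\P_\bx$ and $\E_\bx$. For $p\in(0,1/2)$, let
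\[
\lambda_p=\frac{p}{1-p},\qquad L_p=\log\frac1{\lambda_p},\qquad D_p=\KL(p\|1-p)=(1-2p)L_p,\qquad \cg_p=\{\lambda_p^k:k\in\mathbb Z\}.
\]
The \emph{rounding} $\langle t\rangle$ of $t>0$ is the random variable of mean $t$ that is supported on the two points of the grid $\cg_p$ on either side of $t$. If $t\in\cg_p$, then $\langle t\rangle=t$.

\section{Problem Formulation and Main Results}\label{sec:problem}
\subsection{Noisy Reading Problem}
A \emph{problem} $f$ on $n$ bits consists of a nonempty domain $\cx\subseteq\{0,1\}^n$, a finite set $\mathcal Z$ of answers, and a nonempty set $f(\bx)\subseteq\mathcal Z$ of correct answers for each $\bx\in\cx$. A function is the case of a single correct answer.

A \emph{channel} $W=(W_0,W_1)$ is a pair of distinct distributions with full support on a finite set. A query to bit $i$ returns a fresh sample from $W_{x_i}$. We put
\[
d_0=\KL(W_0\|W_1),\qquad d_1=\KL(W_1\|W_0).
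\]
An algorithm knows the channel. It may be adaptive and randomized, and it decides when to stop. Let $M$ be its number of queries, and let $M_i$ be the number of queries to bit $i$. For $\delta\in(0,1)$, we define $N_{W,\delta}(f)$ as the infimum of $\max_{\bx\in\cx}\E_\bx[M]$ over algorithms whose error probability is at most $\delta$ on every $\bx\in\cx$. For the BSC with crossover probability $p$, we have $d_0=d_1=D_p$ and write $N_{p,\delta}(f)$.

\subsection{Noisy Comparison Problem}
Here the input is a sequence of distinct real numbers. A query asks which of two given elements is larger, and the response is flipped with probability $p$. The problem $\MAX_n$ asks for the index of the largest of $n$ elements. Its complexity $N_{p,\delta}(\MAX_n)$ is defined as above.

\begin{remark}\label{rem:reduction}
\citet{zhu2023} point out that bounds do not immediately pass between the two query models. There is nevertheless a lossless reduction. Given a problem $f$ on bits, consider the task of solving $f$ on the bits that indicate whether $X_i>X_0$, for $1\le i\le n$, with all comparisons among $X_0,\dots,X_n$ allowed. This task has complexity exactly $N_{p,\delta}(f)$. In one direction, comparisons with $X_0$ serve as readings. In the other, given bits $\bx$, put $X_0=0$ and $X_i=(2x_i-1)\,i$. For $i<j$, we have $X_i<X_j$ if and only if $x_j=1$, so one noisy reading answers any noisy comparison. Thus \eqref{eq:main} holds for all these comparison problems. Since $X_0$ is the maximum exactly when $\bx=\bz$, we also get $N_{p,\delta}(\MAX_{n+1})\ge N_{p,\delta}(\OR_n)$.
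\end{remark}

\subsection{Main Results}
Fix positive weights $w=(w_0,w_1)$. For a distribution $\mu$ on $\cx$ and a function $\nu:\cx\to[0,\infty)$ with total mass $|\nu|$, define two functions on $(0,\infty)^n$:
\begin{equation}\label{eq:JB}
J(\br)=\sum_{\bx\in\cx}\mu(\bx)\,\br^\bx\sum_{i=1}^n w_{x_i}(2x_i-1)\log r_i,
\qquad
B(\br)=\min_{z\in\mathcal Z}\ \sum_{\bx\in\cx:\,z\notin f(\bx)}\nu(\bx)\,\br^\bx .
\end{equation}
One should think of $r_i$ as the likelihood ratio accumulated for bit $i$. Then $J$ measures the evidence collected, and $B$ is the weighted error of the best answer. Let
\begin{equation}\label{eq:K}
K^w_\delta(f)=\sup_{\mu,\nu}\ \sup\big\{\Phi(\bo)-\delta|\nu|\ :\ \Phi\text{ is separately convex and }\Phi\le J+B\big\},
\end{equation}
and let $K_\delta(f)=K_\delta^{(1,1)}(f)$. Scaling $\nu$ and $\Phi$ shows that $K_\delta^{(c,c)}(f)=cK_\delta(f)$. The first two theorems therefore contain~\eqref{eq:main}.

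\begin{theorem}[Lower bound for every problem]\label{thm:lower}
For every problem $f$, channel $W$ and $\delta\in(0,1)$,
\[
N_{W,\delta}(f)\ge K_\delta^{w}(f),\qquad\text{where } w=(1/d_0,\,1/d_1).
\]
\end{theorem}

\begin{theorem}[Upper bound for every problem]\label{thm:upper}
In the same setting,
\[
N_{W,\delta}(f)\le K_\delta^{w}(f)+c_W\,n .
\]
Here $c_W=1$ for every BSC. In general, $c_W\le 3\ell/\min\{d_0,d_1\}$, where $\ell=\max_y|\log (W_1(y)/W_0(y))|$.
\end{theorem}

In particular, $K_\delta(f)=\lim_{p\to1/2}D_pN_{p,\delta}(f)$. Moreover, two fixed channels with the same pair $(d_0,d_1)$ give complexities within $O(n)$ of each other, uniformly over all $f$ and $\delta$.

The next theorem compares two BSCs algorithm by algorithm. It is informative even for algorithms that read few of the bits.

\begin{theorem}[Conversion]\label{thm:convert}
Let $p,q\in(0,1/2)$. Every algorithm for crossover probability $q$ can be converted into an algorithm for crossover probability $p$ with the same output distribution on every input. The number $M_i'$ of queries that the new algorithm makes to bit $i$ satisfies
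\begin{equation}\label{eq:convert}
\E_\bx[M_i']\le\frac{D_q}{D_p}\,\E_\bx[M_i]+\P_\bx(M_i\ge1).
\end{equation}
If the original algorithm never makes more than $m$ queries, then for every $\eta\in(0,1)$ the new one can be stopped after
\begin{equation}\label{eq:budget}
\frac{D_q}{D_p}\,m+C\Big(n+\sqrt{m\log(2/\eta)}+\log(2/\eta)\Big)
\end{equation}
queries, at the price of increasing its error probability by at most $\eta$. The constant $C$ depends only on $p$ and $q$.
\end{theorem}

Finally, let $\psi_p:(0,\infty)\to\mathbb R$ be the function with $\psi_p(\lambda_p^k)=k$ for $k\in\mathbb Z$ that is linear between consecutive points of $\cg_p$.

\begin{theorem}[$\OR$ and $\MAX$ in all regimes]\label{thm:ormax}
Let $n\ge2$, $p\in(0,1/2)$ and $\delta\in(0,1/3]$, and put $\Delta=1+\log(n/\delta)/D_p$. Then, with absolute implied constants,
\[
N_{p,\delta}(\OR_n)=\frac{n(1-\delta)}{1-2p}\,\psi_p\Big(\frac{\delta}{1-\delta}\Big)+O(\Delta),
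\qquad
N_{p,\delta}(\MAX_n)=\frac{n}{1-2p}\,\psi_p(\delta)+O(\Delta\log n).
\]
\end{theorem}

By Lemma~\ref{lem:psi} in Appendix~\ref{app:helper}, both main terms are at least a constant multiple of $n(1+\log(1/\delta)/D_p)$. The relative errors are thus $O(\log^2n/n)$.

\section{Noisy Computing of an Arbitrary Problem}\label{sec:general}
Throughout this section, $w=(1/d_0,1/d_1)$. We call an algorithm \emph{bounded} if its number of queries has a deterministic upper bound. Let $R_i$ be the product of $W_1(y)/W_0(y)$ over the responses $y$ obtained from bit $i$, and let $\bR=(R_1,\dots,R_n)$. For a bounded algorithm, $\bR$ takes finitely many values. We use $\P_\bz$ as a reference measure, whether or not $\bz\in\cx$.

\subsection{Lower Bound}
We first check that $J$ counts queries and that $B$ bounds the error from below.

\begin{lemma}\label{lem:identity}
For every bounded algorithm with output $Z$, and every $\br\in(0,\infty)^n$,
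\begin{align}
\E_\bz[J(\br\circ\bR)]&=J(\br)+\sum_{\bx}\mu(\bx)\,\br^\bx\,\E_\bx[M],\label{eq:J}\\
\E_\bz[B(\bR)]&\le\sum_\bx\nu(\bx)\,\P_\bx(Z\notin f(\bx)).\label{eq:B}
\end{align}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:wald} in Appendix~\ref{app:useful}, the density of $\P_\bx$ with respect to $\P_\bz$ is $\bR^\bx$. The left side of~\eqref{eq:J} therefore equals
\[
\sum_\bx\mu(\bx)\,\br^\bx\sum_i w_{x_i}(2x_i-1)\big(\log r_i+\E_\bx[\log R_i]\big).
\]
The same lemma gives $w_{x_i}(2x_i-1)\E_\bx[\log R_i]=\E_\bx[M_i]$, which proves~\eqref{eq:J}. For~\eqref{eq:B}, take $z=Z$ in the minimum in~\eqref{eq:JB} and change measure in each term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mu,\nu,\Phi$ be admissible in~\eqref{eq:K}. Take an algorithm that has error probability at most $\delta$ and $\E_\bx[M]\le m<\infty$ on $\cx$. Truncate it after $t$ queries, with an arbitrary output if it has not halted. Under $\P_\bz$, each query multiplies one coordinate of $\bR$ by a factor of conditional mean one. Since $\Phi$ is separately convex, Jensen's inequality at each step gives $\Phi(\bo)\le\E_\bz[\Phi(\bR)]$. By Lemma~\ref{lem:identity} and $J(\bo)=0$,
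\[
\Phi(\bo)\le\E_\bz[J(\bR)+B(\bR)]\le m+\sum_\bx\nu(\bx)\big(\delta+\P_\bx(M>t)\big).
\]
Letting $t\to\infty$ yields $m\ge\Phi(\bo)-\delta|\nu|$.
\end{proof}

\begin{remark}\label{rem:example}
As an illustration, take $f=\OR_n$ and unit weights. Let $\mu$ be the point mass at $\bz$. With $a=1/(2\delta)$, put $\nu(\bz)=na$, $\nu(\be_j)=a$ for each $j$, and $\nu=0$ elsewhere. Then $J(\br)=-\sum_j\log r_j$, and
\[
B(\br)\ge\sum_j a\min\{r_j,1\}\ge\sum_j\frac{ar_j}{1+r_j}\ge\sum_j\Big(1+\log\frac{ar_j}{1+r_j}\Big).
\]
Hence $\Phi(\br)=\sum_j(1+\log a-\log(1+r_j))$ is admissible. It gives $K_\delta(\OR_n)\ge n\log\frac1{4\delta}$, which is the bound that~\citet{zhu2023} obtain by Le Cam's method. Theorem~\ref{thm:upper} says that a suitable $\Phi$ gives a nearly tight bound for every problem.
\end{remark}

\subsection{Upper Bound}
Fix a number $m<N_{W,\delta}(f)$. We will construct admissible $\mu,\nu,\Phi$ with $\Phi(\bo)-\delta|\nu|\ge m-c_Wn$. Given $\mu$ and $\nu$, define the value function
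\[
V(\br)=\inf\ \sum_{\bx\in\cx}\br^\bx\Big(\mu(\bx)\,\E_\bx[M]+\nu(\bx)\,\P_\bx(Z\notin f(\bx))\Big),
\]
where the infimum is over bounded algorithms.

\begin{lemma}\label{lem:dual}
There exist $\mu$ and $\nu$ for which $V(\bo)-\delta|\nu|\ge m$.
\end{lemma}

\begin{proof}
To each bounded algorithm associate the pair $(\mathbf c,\boldsymbol\epsilon)\in\mathbb R^\cx\times\mathbb R^\cx$ of its expected costs and error probabilities. These pairs form a convex set, because algorithms can be mixed. By the choice of $m$, this set is disjoint from the convex set on which $c_\bx\le m$ and $\epsilon_\bx\le\delta$ for all $\bx$. Let $(\mu,\nu)\neq0$ be a separating functional. The second set is unbounded below in every coordinate, so $\mu,\nu\ge0$ and
\[
\sum_\bx\big(\mu(\bx)c_\bx+\nu(\bx)\epsilon_\bx\big)\ge m|\mu|+\delta|\nu|
\]
for every bounded algorithm. Reading each bit many times makes all $\epsilon_\bx<\delta$, so $\mu\ne0$. Dividing by $|\mu|$ proves the lemma.
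\end{proof}

We fix these $\mu$ and $\nu$ from now on.

\begin{lemma}\label{lem:value}
The function $V$ is continuous and separately concave, and $0\le V\le B$. For every bounded querying strategy,
\begin{equation}\label{eq:bellman}
V(\br)\le\sum_\bx\mu(\bx)\,\br^\bx\,\E_\bx[M]+\E_\bz[V(\br\circ\bR)].
\end{equation}
\end{lemma}

\begin{proof}
The function $V$ is an infimum of separately affine polynomials with nonnegative coefficients. It is therefore nonnegative and separately concave, and $V(\br\circ\bs)\le V(\br)\prod_i\max\{1,s_i\}$. Applying this inequality in both directions gives continuity. Algorithms that make no query show that $V\le B$.

For~\eqref{eq:bellman}, run the given strategy. Then run an algorithm that comes within $\varepsilon$ of the infimum defining $V(\br\circ\bR)$. The combined algorithm is bounded. After a change of measure from $\P_\bx$ to $\P_\bz$, its second phase contributes at most $\E_\bz[V(\br\circ\bR)]+\varepsilon$ to the objective. Let $\varepsilon\to0$.
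\end{proof}

Let $\Lambda=W_1(Y)/W_0(Y)$ with $Y\sim W_0$. It has mean one. Let $a<1<b$ be its smallest and largest values. Applying~\eqref{eq:J} and~\eqref{eq:bellman} to a single query shows that $U=J+V$ satisfies
\begin{equation}\label{eq:sub}
U(\br)\le\E\big[U(r_1,\dots,r_i\Lambda,\dots,r_n)\big]\qquad\text{for all $\br$ and $i$.}
\end{equation}
This is Jensen's inequality for one particular multiplier. The following lemma turns it into convexity, and it is the main step of the proof.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $\kappa=d_0/d_1$. There is a random variable $\Gamma$ of mean one, with a density supported on $[\kappa a,\kappa b]$, that has the following property. If $u:(0,\infty)\to\mathbb R$ is continuous and $u(r)\le\E[u(r\Lambda)]$ for all $r$, then $r\mapsto\E[u(r\Gamma)]$ is convex.
\end{lemma}

\begin{proof}
Let $g(t)=\E[(\Lambda-t)^+]-(1-t)^+$, which is nonnegative by Jensen's inequality. For $\phi\in C^2$ and $s\in[a,b]$, Taylor's formula reads
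\[
\phi(s)=\phi(a)+\phi'(a)(s-a)+\int_a^b\phi''(t)(s-t)^+\,dt .
\]
Since $\E[\Lambda]=1$, it follows that
\begin{equation}\label{eq:taylor}
\E[\phi(\Lambda)]-\phi(1)=\int_a^b\phi''(t)g(t)\,dt .
\end{equation}
The choices $\phi(t)=-\log t$ and $\phi(t)=t\log t$ give
\[
\int_a^b\frac{g(t)}{t^2}\,dt=d_0,\qquad\int_a^b\frac{g(t)}{t}\,dt=d_1 .
\]
Let $T$ have density $g(t)/(d_0t^2)$ on $[a,b]$. Then $\E[T]=1/\kappa$, and we take $\Gamma=\kappa T$.

Suppose first that $u\in C^2$. By~\eqref{eq:taylor} with $\phi(t)=u(rt)$,
\[
\frac{d^2}{dr^2}\,\E[u(rT)]=\frac1{d_0}\int_a^b u''(rt)g(t)\,dt=\frac{\E[u(r\Lambda)]-u(r)}{d_0\,r^2}\ge0 .
\]
Replacing $r$ by $\kappa r$ proves the claim in this case. For continuous $u$, let $u_k(r)=\int u(rs)\chi_k(s)\,ds$, where the $\chi_k$ are smooth probability densities whose supports shrink to $\{1\}$. Each $u_k$ is smooth and satisfies the hypothesis, and $u_k\to u$ uniformly on compact sets. Convexity passes to the limit.
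\end{proof}

Let $\bG=(\Gamma_1,\dots,\Gamma_n)$ consist of independent copies of $\Gamma$. It remains to bound how much the smoothing lowers the value at $\bo$.

\begin{lemma}[Cost of smoothing]\label{lem:start}
With $c_W$ as in Theorem~\ref{thm:upper}, we have $\E[V(\bG)]\ge V(\bo)-c_Wn$.
\end{lemma}

\begin{proof}
Since $\Gamma$ has a density and mean one, $\kappa a<1<\kappa b$. Consider the strategy that reads each bit $i$ until $R_i$ leaves the open interval $(\kappa a,\kappa b)$. Let $c_W$ be the expected number of readings of one bit, maximized over its two values. For a BSC, $\kappa=1$ and $\Lambda\in\{a,b\}$, so exactly one reading is made. In general, $|\log\kappa|\le\ell$, so $|\log R_i|\le3\ell$ at all times. Wald's identity, applied to truncations of the strategy, gives $c_W\le3\ell/\min\{d_0,d_1\}$.

Apply~\eqref{eq:bellman} at $\br=\bo$ to these truncations. The vector $\bR$ stays in a compact set and $V$ is continuous, so in the limit
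\begin{equation}\label{eq:start}
V(\bo)\le c_Wn+\E_\bz[V(\bR)].
\end{equation}
Under $\P_\bz$, the final values $R_i$ are independent, and they have mean one by bounded convergence. Let $v$ be a concave function on $(0,\infty)$, and let $\bar v$ be the affine function that agrees with $v$ at $\kappa a$ and $\kappa b$. Then $v\ge\bar v$ between these two points, and $v\le\bar v$ outside. Hence
\[
\E[v(\Gamma_i)]\ge\bar v(1)\ge\E_\bz[v(R_i)].
\]
Since $V$ is separately concave, we may replace the $\Gamma_i$ by the $R_i$ one at a time to get $\E[V(\bG)]\ge\E_\bz[V(\bR)]$. Together with~\eqref{eq:start}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Define
\[
\Phi(\br)=J(\br)+\E[V(\br\circ\bG)].
\]
We check that $\Phi$ is admissible. Fix $i$ and condition on the $\Gamma_j$ with $j\ne i$. By~\eqref{eq:sub} and Lemma~\ref{lem:smooth}, the conditional expectation of $U(\br\circ\bG)$ is convex in $r_i$. Thus $\E[U(\br\circ\bG)]$ is separately convex. By independence and $\E[\Gamma_j]=1$,
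\[
\E\big[(\br\circ\bG)^\bx\log(r_i\Gamma_i)\big]=\br^\bx\log r_i+\br^\bx\,\E[\Gamma_i^{x_i}\log\Gamma_i].
\]
It follows that $\E[J(\br\circ\bG)]-J(\br)$ is separately affine. Subtracting it from $\E[U(\br\circ\bG)]$ leaves $\Phi$, which is therefore separately convex. Also, separate concavity of $V$ gives $\E[V(\br\circ\bG)]\le V(\br)\le B(\br)$, so $\Phi\le J+B$.

By Lemmas~\ref{lem:start} and~\ref{lem:dual},
\[
K^w_\delta(f)\ge\Phi(\bo)-\delta|\nu|=\E[V(\bG)]-\delta|\nu|\ge m-c_Wn .
\]
This holds for every $m<N_{W,\delta}(f)$, and the theorem follows.
\end{proof}

\section{Changing the Crossover Probability}\label{sec:convert}
We now prove Theorem~\ref{thm:convert}. The new algorithm runs the original one and answers each of its queries with Algorithm~\ref{alg:sim}. For each bit it stores two numbers, both initially equal to one. The number $\rho\in\cg_p$ is the likelihood ratio of the real responses. The number $r$ is the likelihood ratio of the simulated information. The procedure keeps $\rho$ distributed as the rounding of $r$, so the real evidence is never more than one step ahead of what has been used.

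\begin{algorithm}[t]
\caption{\textsc{SimulateQuery}: one response with crossover probability $q$}
\label{alg:sim}
\textbf{Input}: A bit that can be read with crossover probability $p$, and its stored pair $(r,\rho)$.\\
\textbf{Output}: A simulated response. The pair $(r,\rho)$ is updated in place.
\begin{algorithmic}[1]
\State $s_0\gets r\lambda_q$, $s_1\gets r/\lambda_q$.
\While{$s_0<r<s_1$}
  \State $r_-\gets$ the largest point of $\cg_p\cup\{s_0\}$ strictly below $r$.
  \State $r_+\gets$ the smallest point of $\cg_p\cup\{s_1\}$ strictly above $r$.
  \State Let $\pi$ be the law of $(r',\rho')$, where $r'\in\{r_-,r_+\}$ has mean $r$, and $\rho'=\langle r'\rangle$.
  \If{$r\in\cg_p$}
     \State With probability $\pi(\rho'\ne r)$, read the bit, and multiply $\rho$ by $1/\lambda_p$ on response $1$ and by $\lambda_p$ on response $0$.
  \EndIf
  \State Replace $r$ by a sample from the law of $r'$ under $\pi$, conditioned on $\rho'=\rho$.
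\EndWhile
\State \Return $1$ if $r=s_1$, and $0$ otherwise.
\end{algorithmic}
\end{algorithm}

\subsection{Error Analysis}
Consider repeated calls for one bit $x_i$. Its \emph{history} is the sequence of values that $r$ has taken. The history determines all simulated responses for that bit.

\begin{lemma}\label{lem:exact}
After any fixed number of loop iterations, the conditional law of $\rho$ given the history is the law of $\langle r\rangle$ if $x_i=0$. If $x_i=1$, it is that law reweighted by $\rho/r$. The simulated responses are independent, and each is wrong with probability $q$.
\end{lemma}

\begin{proof}
Let $x_i=0$. We show by induction that, given the history before an iteration, the pair $(r,\rho)$ after it has law $\pi$. By Line~8, it suffices to show that just before that line, $\rho$ has the law of $\rho'$.

If $r\notin\cg_p$, then $r_-$ and $r_+$ lie between the two grid points on either side of $r$. So $\rho'$ is supported on these two points and has mean $r$. It has the law of $\langle r\rangle$, as does $\rho$ by induction.

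If $r\in\cg_p$, then $\rho=r$ by induction, while $\rho'$ is supported on $\{r\lambda_p,r,r/\lambda_p\}$ and has mean $r$. Conditioned on $\rho'\ne r$, it has the unique law of mean $r$ on the two outer points. This is also the law of $\rho$ after one reading. Line~7 therefore produces the required law.

Now let $x_i=1$. The density of the full record with respect to the case $x_i=0$ is $\rho$. The density of the history is its conditional mean, which is $r$. Bayes' rule gives the stated reweighting.

Within one call, under either value of the bit, $r$ is a Markov chain on finitely many points that can move both up and down. The call thus ends after a number of iterations with finite mean. If $x_i=0$, then $r$ is a bounded martingale. Since $q/\lambda_q+(1-q)\lambda_q=1$, the call returns $1$ with probability $q$, whatever the earlier history. If $x_i=1$, this probability is multiplied by the ratio $1/\lambda_q$ of the final and initial values of $r$, and becomes $1-q$.
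\end{proof}

Different bits use independent readings and independent randomness. The original algorithm therefore sees responses with exactly the intended law, and its output distribution is unchanged.

\subsection{Query Analysis}
\begin{proof}[Proof of~\eqref{eq:convert}]
By truncation and monotone convergence, we may assume that the original algorithm is bounded. Then $\E_\bx[M_i']<\infty$. Let $(r_i,\rho_i)$ be the final pair for bit $i$, and put $\xi_i=(r_i/\rho_i)^{2x_i-1}$. Wald's identity for the real and the simulated responses gives
\begin{equation}\label{eq:gap}
D_p\,\E_\bx[M_i']-D_q\,\E_\bx[M_i]=\E_\bx[-\log\xi_i].
\end{equation}
Condition on the randomness of the original algorithm and on the final histories of all bits. The original algorithm acts only on these data. For bit $i$, the conditioning therefore just fixes a history of some given length, and Lemma~\ref{lem:exact} applies. It shows that $\xi_i$ has conditional mean one and lies in $[\lambda_p,1/\lambda_p]$. As $-\log$ is convex, the conditional mean of $-\log\xi_i$ is at most its value for the law of mean one on $\{\lambda_p,1/\lambda_p\}$. That value is $D_p$. Finally, $\xi_i=1$ when $M_i=0$. So~\eqref{eq:gap} is at most $D_p\,\P_\bx(M_i\ge1)$.
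\end{proof}

\begin{proof}[Proof of~\eqref{eq:budget}]
Let $S(t)$ be the number of correct responses minus the number of wrong responses among the first $t$ simulated ones. Define $S'(t)$ in the same way for the real responses. Continued independently after the algorithm halts, these are $\pm1$ walks with drifts $1-2q$ and $1-2p$.

At the end of each loop iteration, $|\log\rho_i-\log r_i|\le L_p$ for every $i$, and at most one call is unfinished. If a $t$th real query is made, then at the end of that iteration
\[
L_pS'(t)=\sum_i(2x_i-1)\log\rho_i\le nL_p+L_q\Big(1+\max_{0\le s\le m}S(s)\Big).
\]
Put $\theta=\log(2/\eta)$ and fix $t$. By Lemma~\ref{lem:walk}, outside an event of probability at most $\eta$, this inequality implies
\[
D_pt-L_p\sqrt{2t\theta}\le nL_p+L_q+D_qm+L_q\sqrt{2m\theta}.
\]
The last inequality fails when $t$ is the integer part of~\eqref{eq:budget} and $C=C(p,q)$ is large enough.
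\end{proof}

\begin{remark}
Suppose that a function $f$ has an input at which flipping any one of $s$ given bits changes its value. Remark~\ref{rem:example}, applied to those bits, gives $m\ge s\log(1/(4\delta))/D_q$. For fixed $p,q$, with $\delta\le1/8$, $\eta=\delta^2$ and $s\to\infty$, the cap~\eqref{eq:budget} is then $(1+o(1))mD_q/D_p+O(n)$. So the same divergence governs the conversion under a fixed cap, however small $\delta$ is.
\end{remark}

\section{Extension to the Linear Regime}\label{sec:linear}
When a problem needs only $O(n)$ queries, the additive term in~\eqref{eq:main} affects the leading constant. In this section we determine that constant for $\OR$ and $\MAX$ by proving Theorem~\ref{thm:ormax}. We drop the subscript $p$ from $\lambda$, $L$, $D$ and $\psi$, and write $\gamma=1-2p$. By Lemma~\ref{lem:psi}, the function $\psi$ is convex and decreasing, and
\begin{equation}\label{eq:lip}
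\psi(s)-\psi(t)\le\frac{\log(t/s)}{\gamma}\quad(0<s\le t),\qquad \frac1{\gamma^2}=O(\Delta),\qquad\frac{\psi(\delta)}\gamma=O(\Delta).
\end{equation}

\subsection{Lower Bounds}
Fix an algorithm with error probability at most $\delta$ and finite expected cost. Both bounds use the following form of Jensen's inequality. If $S$ is an integrable integer-valued random variable, then $S=\psi(\lambda^S)$. Hence, for an event $\ca$ of probability $\alpha>0$,
\begin{equation}\label{eq:jensen}
\E[\lambda^S1_\ca]\le\varepsilon\quad\Longrightarrow\quad\E[S1_\ca]\ge\alpha\,\psi(\varepsilon/\alpha).
\end{equation}

\begin{proof}[Lower bound for $\OR$]
Run the algorithm on $\bz$. Let $S_j$ be the number of correct responses minus the number of wrong responses for bit $j$. Let $\ca$ be the event that the output is $0$, so that $\P_\bz(\ca)\ge1-\delta$. By Lemma~\ref{lem:wald}, $\E_\bz[\lambda^{S_j}1_\ca]=\P_{\be_j}(\ca)\le\delta$. Since $\psi$ is decreasing and is nonnegative on $(0,1]$, \eqref{eq:jensen} gives
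\[
\E_\bz[S_j1_\ca]\ge(1-\delta)\,\psi\Big(\frac\delta{1-\delta}\Big).
\]
The sum $\sum_jS_j$ is the final position of a $\pm1$ walk with drift $\gamma$. By Lemma~\ref{lem:walk}, the minimum of this walk has mean $-\sum_{k\ge1}\lambda^k=-p/\gamma$. Thus $\E_\bz[1_{\ca^c}\sum_jS_j]\ge-1/\gamma$. By Wald's identity,
\[
\gamma\,\E_\bz[M]=\sum_j\E_\bz[S_j]\ge n(1-\delta)\,\psi\Big(\frac\delta{1-\delta}\Big)-\frac1\gamma .
\]
Divide by $\gamma$ and use~\eqref{eq:lip}.
\end{proof}

\begin{proof}[Lower bound for $\MAX$]
Run the algorithm on an input with $X_1<\dots<X_n$. For $j<n$, let $S_j$ be the number of correct responses minus the number of wrong responses in comparisons of $X_j$ with larger elements. Then $\sum_{j<n}\E[S_j]=\gamma\E[M]$. Let $\ca_j$ be the event that the output is not $j$, and let $\beta_j=1-\P(\ca_j)$. We have $\sum_{j<n}\beta_j\le\delta$.

Raising $X_j$ above $X_n$ reverses exactly the comparisons counted in $S_j$, and makes $j$ the correct output. Lemma~\ref{lem:wald} therefore gives $\E[\lambda^{S_j}1_{\ca_j}]\le\delta$ and $\E[\lambda^{S_j}1_{\ca_j^c}]\le1$. Applying~\eqref{eq:jensen} to both events, and omitting the second if $\beta_j=0$, we obtain
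\begin{align*}
\E[S_j]&\ge(1-\beta_j)\,\psi\Big(\frac\delta{1-\beta_j}\Big)+\beta_j\,\psi\Big(\frac1{\beta_j}\Big)\\
&\stackrel{(a)}{\ge}(1-\beta_j)\,\psi(\delta)-\frac{\beta_j}\gamma-\frac{\beta_j\log(1/\beta_j)}L .
\end{align*}
Step $(a)$ uses~\eqref{eq:lip}, the inequality $(1-\beta)\log\frac1{1-\beta}\le\beta$, and $\psi(t)\ge\log(1/t)/L$. The sum $\sum_{j<n}\beta_j\log(1/\beta_j)$ is at most the entropy of the output, and so at most $\log n$. Summing over $j$ gives
\[
\E[M]\ge\frac{(n-2)\psi(\delta)}\gamma-\frac1{\gamma^2}-\frac{\log n}{D}=\frac{n\psi(\delta)}{\gamma}-O(\Delta).\qedhere
\]
\end{proof}

\subsection{Upper Bounds}
Both algorithms use the test in Algorithm~\ref{alg:test}, with $h=\lceil\log(n^2/\delta)/L\rceil$. Note that $\lambda^h\le\delta/n^2$ and $h/\gamma=O(\Delta)$.

\begin{algorithm}[t]
\caption{\textsc{Test}: a sequential test with one randomized threshold}
\label{alg:test}
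\textbf{Input}: A yes/no query, a miss probability $\varepsilon\in(0,1)$, a threshold $h$.\\
\textbf{Output}: An estimate of the answer to the query.
\begin{algorithmic}[1]
\State Draw an integer $k\ge0$ such that $\lambda^k$ has the law of $\langle\varepsilon\rangle$. Set $S\gets0$.
\While{$-h<S<k$}
  \State Make the query. Add $1$ to $S$ if the response is no, and subtract $1$ if it is yes.
\EndWhile
\State \Return no if $S=k$, and yes otherwise.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:test}
If the true answer is no, \textsc{Test} errs with probability at most $\lambda^h$ and makes at most $\psi(\varepsilon)/\gamma$ queries in expectation. If the true answer is yes, it errs with probability at most $\varepsilon$ and makes at most $h/\gamma$ queries in expectation.
\end{lemma}

\begin{proof}
Condition on $k$ and apply Lemma~\ref{lem:walk} to $S$ or $-S$. Then use $\E[\lambda^k]=\varepsilon$ and $\E[k]=\psi(\varepsilon)$.
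\end{proof}

Let $\beta=\delta(1-1/n)$. The algorithm for $\OR$ outputs $1$ immediately with probability $\beta$. Otherwise, it applies \textsc{Test} with $\varepsilon=\delta/(1-\beta)$ to the queries ``is $x_i=1$?'' in turn. It outputs $1$ at the first yes, and $0$ if there is none.

The algorithm for $\MAX$ scans the elements in uniformly random order, with the first as the initial champion. For each later element, it applies \textsc{Test} with $\varepsilon=\beta$ to the query ``is this element larger than the champion?''. On a yes, the element becomes the champion. The output is the last champion. In both algorithms, $\varepsilon\le1/2$.

\subsubsection{Error Analysis}
In either algorithm, some test wrongly returns yes with probability at most $n\lambda^h\le\delta/n$. The algorithm for $\OR$ thus errs on $\bz$ with probability at most $\beta+\delta/n=\delta$. On any other input, it errs only if it starts testing and misses the first $1$, which has probability at most $(1-\beta)\varepsilon=\delta$. The algorithm for $\MAX$ errs only if it rejects the maximum or some test wrongly returns yes. This has probability at most $\beta+\delta/n=\delta$.

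\subsubsection{Query Analysis}
In the algorithm for $\OR$, each test of a bit equal to $1$ ends the run with probability at least $1/2$. At most two such bits are tested in expectation, so
\[
\E[M]\le\frac{n(1-\beta)\psi(\varepsilon)}{\gamma}+\frac{2h}\gamma .
\]
We have $n(1-\beta)=n(1-\delta)+\delta$, and \eqref{eq:lip} gives $\psi(\varepsilon)\le\psi(\delta/(1-\delta))+1/(n\gamma)$. The stated bound for $\OR$ follows.

For $\MAX$, call an element a \emph{challenger} if it is larger than the champion when it is tested. By Lemma~\ref{lem:test},
\begin{equation}\label{eq:maxcost}
\E[M]\le\frac{n\psi(\beta)}\gamma+\frac h\gamma\,\E[\text{number of challengers}].
\end{equation}
To count challengers, give each element an independent uniform arrival time in $[0,1]$. Also give it two independent runs of \textsc{Test}, one for each possible true answer. Call it \emph{good} if the run for the true answer yes is correct. Elements are good independently, each with probability at least $1/2$.

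Except with probability $\delta/n$, all runs for the true answer no are correct. In that case, the champion is always at least as large as every good element seen so far. The $j$th largest element can then be a challenger only if no larger good element arrives before it. The latter event has probability at most
\[
\int_0^1(1-t/2)^{j-1}\,dt\le\frac2j .
\]
The expected number of challengers is therefore at most $2(1+\log n)+\delta$. Moreover, $\psi(\beta)\le\psi(\delta)+2/(n\gamma)$ by~\eqref{eq:lip}. Substituting both estimates in~\eqref{eq:maxcost} completes the proof of Theorem~\ref{thm:ormax}.

\subsection{Consequences and an Open Problem}\label{sec:beyond}
\paragraph{Vanishing $p$}
Let $n\to\infty$, $p\to0$ and $\log(1/\delta)/\log(1/p)\to c\in(0,\infty)$. This is the regime left open by~\citet{zhu2023}. On $[\lambda^{k+1},\lambda^k]$ we have $\psi(t)=k+(1-t/\lambda^k)/(1-\lambda)$. By Theorem~\ref{thm:ormax}, both $\OR_n$ and $\MAX_n$ have complexity
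\[
\begin{cases}
\big(\lceil c\rceil+o(1)\big)\,n,&\text{if $c$ is not an integer},\\[2pt]
\big(c+(1-\delta/p^c)^++o(1)\big)\,n,&\text{if $c$ is an integer}.
\end{cases}
\]

\paragraph{Constant $\delta$}
The main term for $\OR$ is at most $1-\delta$ times the main term for $\MAX$. The two problems thus have the same leading constant only when $\delta\to0$.

\paragraph{The additive term in~\eqref{eq:main}}
Fix $n$ and $\delta$, and let $p\to0$. Then $K_\delta(\OR_n)/D_p\to0$ and $\Delta\to1$, while $\psi_p(t)\to1-t$ for $t\in(0,1)$. The gap between $N_{p,\delta}(\OR_n)$ and the lower bound in~\eqref{eq:main} is therefore eventually at least $(1-2\delta)n-O(1)$. Since $\delta$ can be small and $n$ large, the coefficient of $n$ cannot be reduced.

\paragraph{General comparison problems}
Remark~\ref{rem:reduction} extends~\eqref{eq:main} to every comparison problem that is determined by the comparisons with one distinguished element. It cannot be extended to all comparison problems. \citet{guxu2023} show that sorting with vanishing error takes $(1\pm o(1))(1/I_p+1/D_p)\,n\log n$ comparisons, where $I_p$ is the capacity of the BSC in nats, and the ratio $D_p/I_p$ depends on $p$. It remains open which properties of the channel determine the complexity of every comparison problem up to $o(n\log n)$.

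\appendices
\section{Useful Lemmas}\label{app:useful}
The following facts are classical.

\begin{lemma}[Change of measure and Wald's identity~\citep{wald1947}]\label{lem:wald}
Let $\ca$ be an event on which an algorithm halts and which is determined by its randomness and its responses. Then $\P_\bx(\ca)=\E_\bz[\bR^\bx1_\ca]$. If $\E_\bx[M]<\infty$, then
\[
\E_\bx[(2x_i-1)\log R_i]=d_{x_i}\,\E_\bx[M_i].
\]
For the BSC, with readings or comparisons, these identities take the following form. Fix an input and a set of queries, and let $S$ be the number of correct responses minus the number of wrong responses to those queries. Then $\E[S]$ is $1-2p$ times the expected number of such responses. If a second input reverses the true answers to exactly those queries, then the probability of $\ca$ on the second input is $\E[\lambda_p^S1_\ca]$.
\end{lemma}

\begin{lemma}[Biased random walk; see~\citealp{wald1947,hoeffding1963}]\label{lem:walk}
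Let $S(t)$ start at $0$ and take independent steps equal to $+1$ with probability $1-p$ and to $-1$ with probability $p<1/2$. For an integer $k\ge0$, the walk ever reaches $-k$ with probability $\lambda_p^k$, and it reaches $k$ in expected time $k/(1-2p)$. For $t\ge1$, $\theta>0$ and either choice of sign,
\[
\P\Big(\max_{s\le t}\ \pm\big(S(s)-(1-2p)s\big)\ge\sqrt{2t\theta}\Big)\le e^{-\theta}.
\]
\end{lemma}

\section{Helper Lemma for Theorem~\ref{thm:ormax}}\label{app:helper}
We use the notation of Section~\ref{sec:linear}.

\begin{lemma}\label{lem:psi}
The function $\psi$ is convex and decreasing, and it satisfies
\[
\frac{\log(1/t)}L\le\psi(t)\le\frac{\log(1/t)}L+1\quad(t>0),\qquad\psi(t)\ge1-t\quad(0<t\le1).
\]
Moreover, the three estimates in~\eqref{eq:lip} hold.
\end{lemma}

\begin{proof}
The function $\psi$ linearly interpolates the convex decreasing function $\log(1/t)/L$ at the points where the latter is an integer. This gives convexity, monotonicity and the first pair of bounds. On $[\lambda,1]$ we have $\psi(t)=(1-t)/(1-\lambda)\ge1-t$, and below $\lambda$ we have $\psi(t)\ge1$.

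On $(\lambda^{k+1},\lambda^k)$, the slope of $\psi$ is $-1/(\lambda^k(1-\lambda))$. Hence $t|\psi'(t)|\le1/(1-\lambda)=(1-p)/\gamma\le1/\gamma$, and integration gives the first estimate in~\eqref{eq:lip}.

If $\gamma\ge1/2$, then $1/\gamma^2\le4$. Otherwise, $L=\log\frac{1+\gamma}{1-\gamma}\le4\gamma$, so $D\le4\gamma^2$. In both cases $1/\gamma^2\le4+4/D\le4\Delta$, because $\log(n/\delta)>1$. Finally, $\psi(\delta)/\gamma\le\log(1/\delta)/D+1/\gamma=O(\Delta)$.
\end{proof}

\end{document}
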